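\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eu}{\mathrm{e}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The branch number for bilevel optimization]
{The Least Number of Lagrange Multiplier Expressions for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C23, 90C33, 05D05}
\keywords{bilevel optimization, Lagrange multiplier expression, disjunctive decomposition, extremal set theory}

\begin{abstract}
Suppose the lower level of a bilevel polynomial program has $m$ linear constraints in $p$ variables. Partial Lagrange multiplier expressions split its KKT set into $\binom mp$ branches. We ask how few branches suffice when the multipliers on a branch may be arbitrary polynomials. Let the constraints be in general position and involve $s\ge1$ upper-level variables. We show that the worst-case answer is exactly the value of a coloring problem for subsets of the constraints. This value equals $\binom mp$ for $p\le s$, has order $m^{\lfloor (p+s)/2\rfloor}$ for $s\le p\le 3s$, and is $\binom mp^{2/5+o(1)}$ for $s\ll p\ll m$. A single upper-level variable that enters the constraints affinely can force exponentially many branches, whatever degrees are allowed. In contrast, for generic objectives and a fixed total number $n\le p$ of upper-level variables, the sharp order is $m^n$.
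\end{abstract}

\maketitle

\section{Introduction}

Consider the bilevel polynomial optimization problem
\begin{equation}\label{eq:bpop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\mathit{s.t.} & h(x,y)\ge0,\quad y\in S(x),
\end{array}\right.
\end{equation}
in which $S(x)$ consists of the minimizers of
\[
\left\{\begin{array}{cl}
\min\limits_{y\in\re^p} & f(x,y)\\
\mathit{s.t.} & g(x,y)\coloneqq Ay-b(x)\ge0 .
\end{array}\right.
\]
The functions $F,h,f,b$ are polynomial, and $A$ is a constant matrix with rows $a_1^T,\dots,a_m^T$. We write $x=(u,v)$, where $u\in\re^s$ collects the variables on which $b$ depends, and we call these the \emph{linking variables}. Thus $g=g(u,y)$.

Let $\mc U=\{(x,y)\mid h\ge0,\ g\ge0\}$. The Karush--Kuhn--Tucker (KKT) set $\mc K$ consists of the points of $\mc U$ at which
\begin{equation}\label{eq:kkt}
\nabla_yf=A^T\lambda,\qquad \lambda_jg_j=0\quad(j=1,\dots,m)
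\end{equation}
has a solution $\lambda\ge0$. It contains the feasible set of \eqref{eq:bpop}, with equality when $f$ is convex in $y$.

\subsection{Lagrange multiplier expressions}

The size of a Moment-SOS relaxation grows quickly with the number of variables, so one would like to replace $\lambda$ by a function of $(x,y)$. Nie \cite[Proposition~4.1]{Nie19} treated the case of constant $b$. If the constraints that vanish at any one point have independent normals, then a single expression $\lambda=L(y)\nabla_yf$ works, with a polynomial matrix $L$ of degree at most $m-\operatorname{rank}A$.

When $b$ depends on $x$, one can use rational expressions \cite{NWYZ21}, but their denominators may vanish at KKT points. Indeed, multipliers can be discontinuous where active normals become dependent; see, e.g., \cite{JHHZ26}. Nie, Ye and Zhong \cite{NYZ} kept the expressions polynomial by using several of them. Suppose $\operatorname{rank}A=p$. For each invertible $p\times p$ row submatrix $A_J$, let $L_J$ be the $m\times p$ matrix whose rows in $J$ form $A_J^{-T}$ and whose other rows are zero. The vector $L_J\nabla_yf$ is a \emph{partial Lagrange multiplier expression} (PLME). At every KKT point some PLME is a valid multiplier, so $\mc K$ splits into as many as $\binom mp$ branches. One optimization problem is then solved per branch.

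This decomposition has also been used for generalized Nash equilibria \cite{CNTZ} and generalized semi-infinite programs \cite{HNZ}. Both papers remark that one polynomial expression is usually not enough. We know of no work on how many are needed.

\subsection{The branch number}

Any polynomial vector $\lambda\in\re[x,y]^m$ defines a \emph{branch}
\[
\mc K[\lambda]\coloneqq\{(x,y)\in\mc U\mid \lambda(x,y)\text{ is a nonnegative solution of \eqref{eq:kkt}}\}.
\]

\begin{defi}
The \emph{branch number} $\beta$ of \eqref{eq:bpop} is the least number of branches whose union is $\mc K$.
\end{defi}

There is no restriction on the form or the degree of the expressions. Our question is:
\begin{center}
\emph{How large can $\beta$ be, and is the PLME decomposition close to optimal?}
\end{center}
Counting bases does not answer it. A parametric linear program can have exponentially many optimal bases \cite{Murty}, but one polynomial may serve many bases. For instance, a fixed cube has $2^p$ vertices and $\beta=1$.

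The expressions of \cite{Nie19,NYZ} have a further property. They give a multiplier at every \emph{critical point}, that is, at every $(x,y)\in\re^{n+p}$ where \eqref{eq:kkt} is solvable, regardless of the signs of $\lambda$, $g$ and $h$. Let $\beta_c$ be the least number of polynomial vectors such that one of them solves \eqref{eq:kkt} at each critical point.

\subsection*{Contributions}

The first three items concern constraints in general position (Definition~\ref{def:gp}), which is a generic property.

\begin{itemize}
\item The largest possible value of $\beta$ is exactly a coloring number $N(m,p,s)$. It is attained with a strongly convex quadratic lower-level objective, on an open set of constraints with $\deg b$ large. For this objective, $\beta_c=N(m,p,s)$ for \emph{all} constraints in general position, including affine ones.

\item We prove that $N(m,p,s)\le 2^{O(p)}(m/p)^{\gamma}$, where
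\begin{equation}\label{eq:gamma}
\gamma\coloneqq\min\Big\{p,\ \Big\lfloor\frac{p+s}2\Big\rfloor,\ \frac{2p+4s}5\Big\}.
\end{equation}
The exponent $\gamma$ is exact when $p\le3s$, and also when $s=1$ and $(p+2)/5$ is a prime. In all cases it is correct up to $o(p)$. In particular,
\[
N(m,p,s)=\binom mp^{2/5+o(1)}\qquad\text{as } p/s\to\infty,\ m/p\to\infty .
\]
So the PLME decomposition is optimal in the worst case when $s\ge p$, and far from optimal when $s$ is small.

\item For affine $b$ and $s=1$, there are open sets of constraints with $\beta\ge 2^{-O(p)}(m/p)^{(3/10-o(1))p}$. Thus one linking variable can raise the branch number from $1$ to an exponential.

\item After a generic linear perturbation of $f$ and a generic shift of $b$, every problem has $\beta\le(2m)^n$. The exponent $n$ is sharp for $n\le p$.
\end{itemize}

The combinatorial tools are classical. We use the local lemma \cite{EL}, the Frankl--Wilson theorem \cite{FW}, the delta-system method \cite{Fur,FF}, and a coloring in the style of Graham and Sloane \cite{GS}.

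\subsection*{Notation}

We write $[m]=\{1,\dots,m\}$. A $k$-set is a subset of $[m]$ with $k$ elements. Subscripts such as $A_J$ and $g_J$ select rows. The $e_j$ are the unit vectors, $\mathbf 1$ is the all-ones vector, and $\eu$ is Euler's number. The \emph{active set} of a real point $(u,y)$ with $g\ge0$ is $\{j\mid g_j(u,y)=0\}$. A property is \emph{generic} if it holds outside a proper algebraic subset of the data. In Sections~\ref{sc:merge}--\ref{sc:count} we assume $s\ge1$ and $m>p+s$.

Section~\ref{sc:merge} shows how to merge PLMEs, and Section~\ref{sc:obst} shows that nothing better is possible. Section~\ref{sc:count} estimates $N(m,p,s)$. Section~\ref{sc:few} treats generic objectives, and Section~\ref{sc:con} concludes.

\section{Merging PLMEs}\label{sc:merge}

\subsection{General position and admissible families}

\begin{defi}\label{def:gp}
The constraints $g$ are in \emph{general position} if
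\begin{enumerate}
\item[(G1)] any $p$ rows of $A$ are linearly independent;
\item[(G2)] for $R\subseteq[m]$, the system $g_R(u,y)=0$ has a solution in $\cx^{s+p}$ if and only if $|R|\le p+s$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{lem:generic}
For each $d\ge1$, generic data $(A,b)$ with $\deg b\le d$ are in general position.
\end{lemma}
\begin{proof}
This is clear for (G1). By Chevalley's theorem, the complex data for which $g_R=0$ is solvable form a constructible set $Z_R$. The equations $g_R=0$ determine the constant terms of $b_R$ from $(u,y)$ and the other data. Hence $Z_R$ has positive codimension if $|R|>p+s$. If $|R|=p+s$, some data make $g_R$ an invertible affine map. By the implicit function theorem, $Z_R$ contains a neighborhood of these data. Being constructible, it contains a nonempty Zariski open set.
\end{proof}

\begin{defi}
Let $\mc A$ be a family of subsets of $[m]$, each of size at most $p$. It is \emph{admissible} if no union of members of $\mc A$ has size in $\{p+1,\dots,p+s\}$. For a family $\Delta$ of sets of size at most $p$, let $\chi(\Delta)$ be the least number of admissible families that cover $\Delta$. Define
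\[
N(m,p,s)\coloneqq\chi\big(\{I\subseteq[m]\mid |I|\le p\}\big).
\]
\end{defi}

The unions in this definition may involve any number of members. A subfamily of an admissible family is admissible. The subsets of one $p$-set $J$ form an admissible family, which corresponds to the PLME $L_J\nabla_yf$. Hence $N(m,p,s)\le\binom mp$.

\subsection{One expression for each admissible family}

The next theorem extends the construction of \cite[Proposition~4.1]{Nie19} to moving constraints in general position. For affine $g$, the partition of unity in its proof is the one familiar from Chung--Yao interpolation \cite{CY}.

\begin{theorem}\label{thm:merge}
Let $g$ be in general position and let $\mc A$ be admissible. There is a matrix $L\in\re[u,y]^{m\times p}$ such that
\begin{equation}\label{eq:merge}
L(u,y)A^T\mu=\mu\quad\text{whenever } I\in\mc A,\ \ g_I(u,y)=0,\ \ \operatorname{supp}\mu\subseteq I.
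\end{equation}
If $b$ is affine, one can take $\deg L\le m-p-s$. Consequently, $\beta\le N(m,p,s)$ and $\beta_c\le N(m,p,s)$ for all $f$ and $h$.
\end{theorem}
\begin{proof}
For $R\subseteq[m]$, let $P_R=\prod_{j\notin R}g_j$. If $|R|>p+s$, then (G2) and the Nullstellensatz give real polynomials $c_j$ with $\sum_{j\in R}c_jg_j=1$. They can be taken constant if $b$ is affine. It follows that $P_R=\sum_{j\in R}c_jP_{R\setminus\{j\}}$. Starting from $P_{[m]}=1$ and repeating this step, we obtain
\begin{equation}\label{eq:unity}
1=\sum_{|R|=p+s}c_RP_R
\end{equation}
for some polynomials $c_R$, which are constant if $b$ is affine.

Fix a $(p+s)$-set $R$. The members of $\mc A$ that lie in $R$ have a union of size at most $p+s$, hence at most $p$. Choose a $p$-set $J(R)$ that contains this union, and let
\[
L=\sum_{|R|=p+s}c_RP_R\,L_{J(R)}.
\]
This matrix has the stated degree. Let $I,(u,y),\mu$ be as in \eqref{eq:merge}. If $P_R(u,y)\ne0$, then $I\subseteq R$. So $I\subseteq J(R)$ and $L_{J(R)}A^T\mu=\mu$. Now \eqref{eq:merge} follows from \eqref{eq:unity}.

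Finally, cover all sets of size at most $p$ by $N(m,p,s)$ admissible families, and take the expression $L\nabla_yf$ for each. By Carath\'eodory's theorem, a KKT point has a multiplier $\mu\ge0$ whose support $I$ has size at most $p$. For a family that contains $I$, we get $L\nabla_yf=LA^T\mu=\mu$ at this point. The same argument without signs applies to critical points.
\end{proof}

\section{Obstructions to merging}\label{sc:obst}

We now show that admissibility is also necessary. Consider problems with
\begin{equation}\label{eq:price}
f(x,y)=f_0(u,y)+v^Ty,\qquad v\in\re^p,\qquad \mc U=\{(x,y)\mid g\ge0\},
\end{equation}
where $f_0$ is any polynomial. Here the upper level sets a price for each lower-level variable. For $f_0=\frac12\|y\|^2$, the lower-level problem is a Euclidean projection, and $\mc K$ is the feasible set of \eqref{eq:bpop}. Let $\Delta(g)$ be the family of active sets of size at most $p$.

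\begin{theorem}\label{thm:obst}
Let $g$ be in general position and assume \eqref{eq:price}. Then
\[
\beta\ge\chi(\Delta(g)),\qquad \beta_c=N(m,p,s).
\]
\end{theorem}
\begin{proof}
Suppose $\mc K=\mc K[\lambda^1]\cup\dots\cup\mc K[\lambda^\beta]$. Fix $I\in\Delta(g)$ and a $p$-set $J\supseteq I$. Consider the linear space of parameters $(u,z,\mu)\in\re^s\times\re^J\times\re^m$ with $z_I=0$ and $\operatorname{supp}\mu\subseteq I$. On it, define the polynomial map $\pi_I(u,z,\mu)=(u,v,y)$ by
\[
y=A_J^{-1}(b_J(u)+z),\qquad v=A^T\mu-\nabla_yf_0(u,y).
\]
The conditions $g_j>0$ $(j\notin I)$ and $\mu_j>0$ $(j\in I)$ define a nonempty open set of parameters. For such parameters, $\pi_I(u,z,\mu)$ is a KKT point, and $\mu$ is its only multiplier by (G1). So the zero sets of the polynomial maps $\lambda^i\circ\pi_I-\mu$ cover this open set. Finitely many proper algebraic subsets cannot do so. Hence, for some $i$,
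\begin{equation}\label{eq:ident}
\lambda^i(\pi_I(u,z,\mu))=\mu\quad\text{identically}.
\end{equation}
This identity also holds for complex parameters, for which $(u,y)$ ranges over all complex zeros of $g_I$.

Let $\mc A_i$ be the family of those $I$ that satisfy \eqref{eq:ident}. These families cover $\Delta(g)$, and we claim that each is admissible. Suppose some members of $\mc A_i$ have a union $R$ with $p<|R|\le p+s$. By (G2), $g_R$ has a complex zero $(\hat u,\hat y)$. Define $\Lambda:\cx^p\to\cx^m$ by
\[
\Lambda(c)=\lambda^i\big(\hat u,\ c-\nabla_yf_0(\hat u,\hat y),\ \hat y\big).
\]
Each $j\in R$ lies in some $I\in\mc A_i$ with $I\subseteq R$. Taking $\mu=\tau e_j$ in \eqref{eq:ident} gives $\Lambda(\tau a_j)=\tau e_j$ for all $\tau$. Thus the Jacobian satisfies $\Lambda'(0)a_j=e_j$ for all $j\in R$. This is impossible, because $\Lambda'(0)$ has rank at most $p$. Therefore $\beta\ge\chi(\Delta(g))$.

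For $\beta_c$, apply the same argument to every $I$ with $|I|\le p$, using the open set $g_j\ne0$ $(j\notin I)$. If this set were empty, some $g_j$ with $j\notin I$ would vanish at all complex zeros of $g_I$. For a $(p+s)$-set $R\supseteq I$ with $j\notin R$, a zero of $g_R$ would then be a zero of $g_j$, contrary to (G2). So $\beta_c\ge N(m,p,s)$, and Theorem~\ref{thm:merge} gives equality.
\end{proof}

Next we give constraints with many active sets.

\begin{prop}\label{prop:active}
Each of the following holds on a nonempty open set of data $(A,b)$ in general position.
\begin{enumerate}
\item[(i)] For $\deg b\le d$ with $d$ large enough: every set of size at most $p$ is in $\Delta(g)$.
\item[(ii)] For affine $b$: if $\ell\le\lfloor(p+s)/2\rfloor$ and $\ell\le k\le p$, then every $\ell$-set lies in a $k$-set of $\Delta(g)$.
\end{enumerate}
\end{prop}
\begin{proof}
Call a $(p+s)$-set $R$ a \emph{vertex} if it is the active set of a point at which the Jacobian of $g_R$ in $(u,y)$ is invertible. By the inverse function theorem, every subset of a vertex is an active set. Moreover, a vertex remains a vertex under small changes of the data. In view of Lemma~\ref{lem:generic}, it suffices to find one choice of data with enough vertices.

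(i) Fix $A$ satisfying (G1), and choose distinct points $u_R\in\re^s$, one for each $(p+s)$-set $R$. By Hermite interpolation, we may prescribe the value and the Jacobian of $b$ at these points. Let $b_j(u_R)$ be $0$ for $j\in R$ and $-1$ otherwise. Let the columns of $b_R'(u_R)$ complete those of $A_R$ to a basis of $\re^{p+s}$. Then every $R$ is a vertex, with the point $(u_R,0)$.

(ii) Let $\{g\ge0\}\subseteq\re^{s+p}$ be the polar of a cyclic polytope with $m$ vertices. It is simple, and any $\lfloor(p+s)/2\rfloor$ of its facets share a vertex \cite[Chapter~0]{Zie}. So every $\ell$-set lies in a vertex $R$, and hence in a $k$-subset of $R$.
\end{proof}

Theorems~\ref{thm:merge} and \ref{thm:obst}, together with Proposition~\ref{prop:active}(i), give the first main result.

\begin{theorem}\label{thm:exact}
Among all problems \eqref{eq:bpop} with given $m,p,s$ and with $g$ in general position, the largest branch number is $N(m,p,s)$. It is attained by $f=\frac12\|y\|^2+v^Ty$ on a nonempty open set of constraints of sufficiently large degree.
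\end{theorem}

\begin{remark}
For the constraints built in Proposition~\ref{prop:active}(i), rational expressions without poles on $\mc K$ do no better. Indeed, \eqref{eq:ident} holds after clearing denominators. Since every $(p+s)$-set is a vertex, $(\hat u,\hat y)$ can be chosen real with $g\ge0$. Then $c=0$ corresponds to a KKT point, so $\Lambda$ is smooth there and the same contradiction arises.
\end{remark}

\begin{example}
Let $s=1$, $p=2$, $m=4$, assume \eqref{eq:price}, and let
\[
g=(y_1,\ \ y_2,\ \ u-y_1-y_2,\ \ 1-u-y_1-2y_2).
\]
Then $2g_1+3g_2+g_3+g_4=1$, and $\{g\ge0\}$ is a tetrahedron. Each pair $J$ is the active set of a KKT point with positive multipliers on $J$, so none of the six PLME branches can be dropped. However, the four matrices
\begin{gather*}
L_{\{1,2\}},\qquad (3g_2+g_4)L_{\{1,3\}}+(2g_1+g_3)L_{\{2,4\}},\\
L_{\{3,4\}},\qquad (3g_2+g_3)L_{\{1,4\}}+(2g_1+g_4)L_{\{2,3\}},
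\end{gather*}
applied to $\nabla_yf$, give branches that cover $\mc K$.

Three branches do not suffice. An admissible family that contains a singleton lies inside one pair, and at least two such families are needed. Any other admissible family contains at most two pairs. So three families cover at most four of the six pairs, and $\beta=4$.
\end{example}

\section{The number of branches}\label{sc:count}

This section proves the second main result. Write $N=N(m,p,s)$ and $\rho=m/p$, and let $\gamma$ be as in \eqref{eq:gamma}.

\begin{theorem}\label{thm:count}
The following bounds hold.
\begin{enumerate}
\item[(i)] $N\le4(p+1)\,18^p\rho^{\gamma}$.
\item[(ii)] If $p\le3s$, then $N\ge\binom m\gamma/\binom p\gamma\ge2^{-p}\rho^\gamma$. In particular, $N=\binom mp$ if $p\le s$.
\item[(iii)] If $q$ is a prime with $(p+2)/5\le q\le p/2$, then $N\ge(2\eu)^{-p}\rho^{\,p+2-3q}$.
\item[(iv)] If $p\ge3s$, then $N\ge c_p\,m^{\gamma s/(s+1)}$, where $c_p>0$ depends only on $p$.
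\end{enumerate}
\end{theorem}

We will often use the estimates
\begin{equation}\label{eq:binom}
\binom mk\ge\rho^k\quad(0\le k\le p),\qquad \sum_{i\le j}\binom mi\le\eu^p\rho^j\quad(j\ge0).
\end{equation}
The second holds because $\sum_i\binom mi\rho^{-i}=(1+p/m)^m\le\eu^p$.

\begin{cor}\label{cor:main}
\begin{enumerate}
\item[(i)] If $p/s\to\infty$ and $m/p\to\infty$, then $N=\binom mp^{2/5+o(1)}$.
\item[(ii)] If $s=1$ and $p=5q-2$ for a prime $q$, then $N=\Theta(m^{2q})$ as $m\to\infty$.
\item[(iii)] There are numbers $\epsilon_p\to0$ such that, for all $p$ and $s$,
\[
\gamma-\epsilon_pp\le\liminf_{m\to\infty}\frac{\log N}{\log m}\le\limsup_{m\to\infty}\frac{\log N}{\log m}\le\gamma.
\]
\end{enumerate}
\end{cor}
\begin{proof}
By the prime number theorem, the least prime $q\ge(p+2)/5$ is $(1/5+o(1))p$. The exponent in Theorem~\ref{thm:count}(iii) is then $(2/5-o(1))p$. Since $\rho^p\le\binom mp\le\eu^p\rho^p$, part (i) follows. In (ii), both $\gamma$ and $p+2-3q$ equal $2q$. For (iii), use the same prime if $s\le\sqrt p$. If $s>\sqrt p$, use Theorem~\ref{thm:count}(ii) or (iv), where the loss is at most $\gamma/(s+1)\le\sqrt p$.
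\end{proof}

Table~\ref{tab} lists some exact orders of growth.

\begin{table}[htb]
\caption{Orders of growth in $m$ for one linking variable}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$p$ & 1 & 2 & 3 & 8 & 13 & 23 & 33\\ \hline
PLME branches & $m$ & $m^2$ & $m^3$ & $m^8$ & $m^{13}$ & $m^{23}$ & $m^{33}$\\ \hline
$N(m,p,1)$ & $m$ & $m$ & $m^2$ & $m^4$ & $m^{6}$ & $m^{10}$ & $m^{14}$\\ \hline
\end{tabular}
\end{table}

\subsection{The upper bound}

We use the symmetric local lemma \cite{EL}, in the form of \cite[Corollary~5.1.2]{AS}. Suppose that each of finitely many events has probability at most $\theta$ and is mutually independent of all but at most $d$ of the others. If $\eu\theta(d+1)\le1$, then with positive probability none of them occurs.

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
If $p\le s$, then $\gamma=p$ and the bound $N\le\binom mp$ suffices. Assume $s<p$. Fix $k\in\{0,\dots,p\}$ and put
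\[
t=p+s-k,\qquad \kappa=\max\{0,2k-p\}.
\]
We partition the $k$-sets into admissible families in three ways.

(a) Put each $k$-set in its own family. This uses at most $\eu^p\rho^k$ families.

(b) Join two $k$-sets if their union has size at most $p+s$. A set $I$ and its neighbors each have at most $t$ elements outside $I$, so there are at most $2^k\eu^p\rho^t$ of them. Greedy coloring uses at most $(2\eu)^p\rho^t$ colors. In a color class, any union of two or more members has size greater than $p+s$, so the class is admissible.

(c) Group the $k$-sets by their $\kappa$ smallest elements. There are at most $\eu^p\rho^\kappa$ groups, and two sets in one group have a union of size at most $2k-\kappa\le p$. Call three distinct $k$-sets a \emph{bad triple} if their union has size at most $p+s$. Choosing first the union and then two subsets of it, we see that each $k$-set lies in at most
\[
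H\coloneqq 16^p\eu^p\rho^t\ \ge\ 4^{p+s}\eu^p\rho^t
\]
bad triples. Color the sets of a group independently and uniformly with $\lceil3\sqrt H\,\rceil\le4\sqrt H$ colors. A bad triple is monochromatic with probability at most $1/(9H)$, and it shares a member with at most $3(H-1)$ other bad triples. Since $3\eu<9$, some coloring has no monochromatic bad triple.

In a color class, unions of at most two members have size at most $p$. Unions of three or more members have size greater than $p+s$. So the class is admissible. As $4\eu^{3/2}<18$, this uses at most $4\cdot18^p\rho^{\kappa+t/2}$ families in all.

It remains to check that $\min\{k,t,\kappa+t/2\}\le\gamma$. Since $k+t=p+s$, we have $\min\{k,t\}\le\min\{p,\lfloor(p+s)/2\rfloor\}$. For the third term of $\gamma$, bound the minimum by a weighted average:
\begin{align*}
\tfrac35\,t+\tfrac25\big(\kappa+\tfrac t2\big)&=\tfrac{2p+4s}5&&\text{if }2k\ge p,\\
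\tfrac13\,k+\tfrac23\big(\kappa+\tfrac t2\big)&=\tfrac{p+s}3\le\tfrac{2p+4s}5&&\text{if }2k<p.
\end{align*}
Summing over $k$ completes the proof.
\end{proof}

\subsection{The lower bounds}

Each lower bound comes from choosing one size $k$ and showing that admissible families of $k$-sets are small.

\begin{lemma}\label{lem:easy}
If $p\le3s$, an admissible family $\mc A$ of $\gamma$-sets has at most $\binom p\gamma$ members.
\end{lemma}
\begin{proof}
Here $\gamma=\min\{p,\lfloor(p+s)/2\rfloor\}$, so $2\gamma\le p+s$ and $p-\gamma\le s$. Fix $I\in\mc A$. For each $I'\in\mc A$ we have $|I\cup I'|\le p+s$, hence $|I\cup I'|\le p$ and $|I'\setminus I|\le s$. Now add the members of $\mc A$ to $I$ one at a time. Each step enlarges the union by at most $s$, so its size cannot jump over $\{p+1,\dots,p+s\}$. Therefore all members lie in one $p$-set.
\end{proof}

The next lemma uses the Frankl--Wilson theorem \cite{FW}. Let $q$ be a prime with $k+q-1\le m$. If $|I\cap I'|\not\equiv k\pmod q$ for all distinct members of a family of $k$-sets, then the family has at most $\binom m{q-1}$ members.

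\begin{lemma}\label{lem:fw}
Let $q$ be a prime with $(p+2)/5\le q\le p/2$, and let $k=p+1-2q$. An admissible family $\mc A$ of $k$-sets has at most $2^p\binom m{q-1}$ members.
\end{lemma}
\begin{proof}
Note that $1\le k<3q$, and that no union of members has size $k+2q=p+1$. Call $|I'\setminus I|$ the distance between $I$ and $I'$. No two members are at distance $2q$.

We remove the distance $q$ by passing to a subfamily. If $I\in\mc A$ has a member at distance $q$, choose one such $I'$ and let $Q(I)=I'\setminus I$. Otherwise let $Q(I)=\emptyset$. Every member $I''$ at distance $q$ from $I$ meets $Q(I)$, since otherwise $|I\cup I'\cup I''|=k+2q$.

Let $X$ be a uniformly random subset of $[m]$, and let
\[
\mc A_X=\{I\in\mc A\mid I\subseteq X,\ Q(I)\cap X=\emptyset\}.
\]
If $I,I''\in\mc A_X$, then $I''$ misses $Q(I)$, so their distance is not $q$. All distances are less than $3q$. Hence no two distinct members of $\mc A_X$ have a distance divisible by $q$, and $|\mc A_X|\le\binom m{q-1}$. On the other hand, each $I\in\mc A$ lies in $\mc A_X$ with probability at least $2^{-k-q}\ge2^{-p}$. Taking expectations gives the result.
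\end{proof}

For the last bound we need F\"uredi's intersection semilattice lemma \cite{Fur}. A \emph{sunflower} with kernel $C$ is a family in which any two members intersect exactly in $C$. The lemma says that for positive integers $k,l$ there is $c(k,l)>0$ with the following property. Every nonempty family $\mc A$ of $k$-sets has a subfamily $\mc A^*$ with $|\mc A^*|\ge c(k,l)|\mc A|$ such that:
\begin{enumerate}
\item[(F1)] there are disjoint sets $X_1,\dots,X_k$, and every member of $\mc A^*$ has one element in each;
\item[(F2)] the family $\mc M=\big\{\{i\mid I\cap I'\cap X_i\ne\emptyset\}\ \big|\ I'\in\mc A^*\setminus\{I\}\big\}$ is the same for all $I\in\mc A^*$, and is closed under intersection;
\item[(F3)] for distinct $I,I'\in\mc A^*$, the set $I\cap I'$ is the kernel of a sunflower with $l$ members in $\mc A^*$.
\end{enumerate}
Bounding $|\mc A^*|$ through a minimal set that lies in no member of $\mc M$ is a technique of Frankl and F\"uredi \cite{FF}.

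\begin{lemma}\label{lem:delta}
Let $p\ge3s$, $k=\lceil(3p+s)/5\rceil$ and $\gamma_0=(2p+4s)/5$. An admissible family $\mc A$ of $k$-sets has at most $m^{k-\gamma_0s/(s+1)}/c(k,p+1)$ members.
\end{lemma}
\begin{proof}
Take $\mc A^*$ as above with $l=p+1$. The family $\mc D=\{[k]\setminus M\mid M\in\mc M\}$ consists of nonempty sets and is closed under union. Let $w=p+1-k\ge1$ and $W=\{w,\dots,w+s-1\}$. We first show that
\begin{equation}\label{eq:sums}
\text{no sum of sizes of members of $\mc D$, with repetitions allowed, lies in $W$.}
\end{equation}
Fix $I\in\mc A^*$. Let $Q\supseteq I$ be a union of members of $\mc A^*$ with $|Q|\le p$, and let $D\in\mc D$. By (F2) and (F3), $\mc A^*$ contains a sunflower with $p+1$ members whose kernel $C\subseteq I$ has size $k-|D|$. One of these members meets $Q$ only in $C$. Adding it gives a union of size $|Q|+|D|$.

If \eqref{eq:sums} fails, start from $Q=I$ and apply this step to the terms of the sum, until a partial sum first reaches $w$. That partial sum lies in $W$. The resulting union has size in $\{p+1,\dots,p+s\}$, contrary to admissibility. This proves \eqref{eq:sums}.

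Let $B\subseteq[k]$ be a minimal set that meets every member of $\mc D$, and let $r=|B|$. Distinct members of $\mc A^*$ differ in some $X_i$ with $i\in B$, so $|\mc A^*|\le m^r$. It remains to prove
\begin{equation}\label{eq:goal}
k-r\ge\frac{s}{s+1}\,\gamma_0 .
\end{equation}
This is clear if $r=0$, since $k\ge\gamma_0$. Assume $r\ge1$. By minimality, for each $i\in B$ there is $D_i\in\mc D$ with $D_i\cap B=\{i\}$. For $T\subseteq B$, let $\phi(T)=|\bigcup_{i\in T}D_i|$. The function $\phi$ is strictly increasing, and $\phi(T)$ is the size of a member of $\mc D$ whenever $T\ne\emptyset$.

\emph{Case 1: $\phi(B)<w$.} A maximal chain of nonempty subsets of $B$ gives sizes $d_1<\dots<d_r\le w-1$. By \eqref{eq:sums}, no multiple of $d_1$ lies in $W$, so $d_1>s$. The differences $z-d_i$ with $z\in W$ therefore lie in $[w-1]$. They take at least $r+s-1$ values, and by \eqref{eq:sums} none of them equals any $d_j$. Hence $2r+s-1\le w-1$, and
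\[
k-r\ge\frac{3k-p+s-1}2\ge\gamma_0-\frac12 .
\]
This implies \eqref{eq:goal}, because $\gamma_0\ge2s$.

\emph{Case 2: $\phi(B)\ge w$.} Let $T\subseteq B$ be minimal with $\phi(T)\ge w$. Then $\phi(T)\ge w+s$ by \eqref{eq:sums}, while $\phi(T\setminus\{i\})\le w-1$ for $i\in T$. So each $D_i$ with $i\in T$ has at least $s+1$ elements that lie in no other $D_j$ with $j\in T$. It follows that $|T|\le\phi(T)/(s+1)$. Since $\bigcup_{i\in T}D_i\subseteq T\cup([k]\setminus B)$, we get
\[
k-r\ge\phi(T)-|T|\ge\frac s{s+1}(w+s).
\]
Finally, $w+s=p+s+1-k\ge\gamma_0$, which gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)--(iv)]
The $\binom mk$ sets of a size $k\le p$ are covered by $N$ admissible families. Divide $\binom mk$ by the bound in Lemma~\ref{lem:easy}, \ref{lem:fw} or \ref{lem:delta}, respectively, and use \eqref{eq:binom}. For (iv), note that $\gamma\le\gamma_0$, and take $c_p=p^{-p}\min_{1\le k\le p}c(k,p+1)$.
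\end{proof}

\subsection{Affine right-hand sides}

Theorem~\ref{thm:exact} uses right-hand sides of large degree. By Theorem~\ref{thm:obst}, this is unnecessary for $\beta_c$. For $\beta$, affine data already give the following bounds.

\begin{theorem}\label{thm:affine}
Assume \eqref{eq:price}. There is a nonempty open set of data $(A,b)$ with $b$ affine on which:
\begin{enumerate}
\item[(i)] if $p\le3s$, then $\beta\ge\binom m\gamma/\binom p\gamma$;
\item[(ii)] if $q$ is a prime with $(p+2)/5\le q\le p/4$, then $\beta\ge(4\eu)^{-p}\rho^{\lfloor p/2\rfloor-q+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the data of Proposition~\ref{prop:active}(ii), and use $\beta\ge\chi(\Delta(g))$. In (i), every $\gamma$-set is in $\Delta(g)$, and Lemma~\ref{lem:easy} applies. In (ii), let $\ell=\lfloor p/2\rfloor$ and $k=p+1-2q\ge\ell$. Every $\ell$-set lies in a $k$-set of $\Delta(g)$, so $\Delta(g)$ has at least $2^{-p}\binom m\ell$ members of size $k$. Now apply Lemma~\ref{lem:fw} and \eqref{eq:binom}.
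\end{proof}

For large $p$ the prime in (ii) exists, and the least one gives the exponent $(3/10-o(1))p$. In particular, $\beta$ is exponential in $p$ when $s=1$ and $m$ is a sufficiently large constant multiple of $p$.

\section{Generic objectives}\label{sc:few}

The objectives \eqref{eq:price} use $p$ upper-level variables in addition to the linking ones. If the total number $n$ of upper-level variables is small and the objective is generic, far fewer branches suffice. The expressions below are adapted to $f$, unlike the matrices of Theorem~\ref{thm:merge}. The coloring is a variant of the one that Graham and Sloane \cite{GS} used for constant weight codes.

\begin{theorem}\label{thm:few}
Let $f=\bar f+c^Ty$ and $b=\bar b+\delta$, where $(c,\delta)\in\re^p\times\re^m$.
\begin{enumerate}
\item[(i)] For any $A,\bar b,\bar f,h$ and generic $(c,\delta)$, we have $\beta\le(2m)^n$.
\item[(ii)] If $1\le n\le p$ and $m\ge p+n$, there are $A,\bar b,\bar f$ such that, without upper-level constraints, $\beta\ge\binom{m-p+n}n$ for all $(c,\delta)$ near zero.
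\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $A_I$ has independent rows. Let $\lambda^I$ be the polynomial vector that equals $(A_IA_I^T)^{-1}A_I\nabla_yf$ on $I$ and zero elsewhere, with $\lambda^\emptyset=0$. Let
\[
V_I=\{(x,y)\in\cx^{n+p}\mid g_I=0,\ \nabla_yf=A^T\lambda^I\}.
\]
By Carath\'eodory's theorem, each KKT point lies in $V_I\cap\mc K[\lambda^I]$ for some such $I$.

(i) Let $T$ be an $(n+1)$-set disjoint from $I$. If $g_T$ vanishes at a point of $V_I$, then $(c,\delta_{I\cup T})$ is in the image of the polynomial map
\[
(x,y,\mu)\mapsto\big(A_I^T\mu-\nabla_y\bar f(x,y),\ (Ay-\bar b(x))_{I\cup T}\big)
\]
from $\cx^{n+p+|I|}$ to $\cx^{n+p+|I|+1}$. This image lies in a hypersurface. So, for generic $(c,\delta)$,
\begin{equation}\label{eq:near}
V_I\cap V_{I'}\ne\emptyset\quad\Longrightarrow\quad|I\setminus I'|\le n\ \text{ and }\ |I'\setminus I|\le n .
\end{equation}

Choose a prime $q$ with $m<q\le2m$. Color $I$ by the unit $\prod_{j\in I}(1+jz)$ of the ring $\mathbb F_q[z]/(z^{n+1})$. Its constant term is $1$, so there are at most $q^n$ colors. Suppose $I$ and $I'$ have the same color and $V_I$ meets $V_{I'}$. After cancelling common factors, the products over $I\setminus I'$ and $I'\setminus I$ are congruent modulo $z^{n+1}$. By \eqref{eq:near} they have degree at most $n$, so they are equal in $\mathbb F_q[z]$. Comparing roots gives $I=I'$.

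Thus the varieties in one color class are pairwise disjoint. They are defined over $\re$, so the Nullstellensatz gives real polynomials $\sigma_I$ that equal $1$ on $V_I$ and $0$ on the other varieties of the class. The sum $\sum_I\sigma_I\lambda^I$ over the class agrees with $\lambda^I$ on each $V_I$. Hence one branch per color covers $\mc K$.

(ii) Let $A$ satisfy (G1) and let $\bar f=\frac12\|y\|^2$. Choose $y^*$ such that no $A_J^{-T}y^*$ has a zero entry. Take distinct points $x_J$ and $x_R$, indexed by the $p$-sets $J$ and the $(p+n)$-sets $R$. As in Proposition~\ref{prop:active}(i), interpolation gives $\bar b$ such that, for $\delta=0$:
\begin{itemize}
\item the point $(x_J,A_J^T\mathbf 1)$ satisfies $g\ge0$ and has active set $J$;
\item $g_R$ vanishes at $(x_R,y^*)$ and has an invertible Jacobian there.
\end{itemize}
Let $(c,\delta)$ be small, and take any cover of $\mc K$ by finitely many branches. For all $x$ near $x_J$, the point $(x,A_J^{-1}b_J(x))$ is a KKT point whose only multiplier is $\lambda^J$. As in \eqref{eq:ident}, some expression of the cover agrees with $\lambda^J$ on all of $\{g_J=0\}$.

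Suppose $J\ne J'$ lie in one $(p+n)$-set $R$. Then $g_R$ has a zero near $(x_R,y^*)$, and there $\lambda^J$ and $\lambda^{J'}$ have the different supports $J$ and $J'$. So no expression serves both sets. This applies to any two of the $\binom{m-p+n}n$ sets $J\supseteq[p-n]$.
\end{proof}

\section{Conclusions}\label{sc:con}

For constraints in general position, the worst-case number of polynomial multiplier expressions is the coloring number $N(m,p,s)$. With at least $p$ linking variables, all $\binom mp$ PLME branches can be necessary. With few linking variables, the right count is the $2/5$ power of that number, and no increase in degree reduces it further. These bounds concern descriptions of $\mc K$ by multiplier expressions; they are not lower bounds for arbitrary algorithms.

Three questions remain open. The first is to remove the $o(p)$ term from Corollary~\ref{cor:main}(iii). The second is the worst-case exponent of $\beta$ for affine $b$ and $s\ll p\ll m$, which we have placed between $3/10$ and $2/5$. The third is the trade-off between the number of branches and their degrees. Merged expressions generally have higher degree than PLMEs, so this trade-off will decide when merging saves computing time.

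\end{document}
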